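\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,algorithm,algpseudocode,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Projected Queries in Zeroth-order Weakly Convex Stochastic Optimization: Counterexamples and a Penalty Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zeroth-order proximal stochastic gradient method of Pougkakiotis and Kalogerias evaluates the objective at infeasible points, and its analysis assumes weak convexity on all of $\R^n$. We study how far their guarantee extends to $L$-Lipschitz objectives that are defined, and weakly convex, only on a closed convex feasible set. The customary remedy is to project each query onto the set and to add $\lambda$ times its distance from the set. We analyze this remedy for a small fixed smoothing parameter and vanishing step-sizes. Without the penalty, it works for all objectives if and only if the set is affine or has dimension at most one. With the penalty, the worst-case limiting stationarity error is of exact order $L\min\{1,\sqrt n L/\lambda\}$ for all large $n$ and all $\lambda\le cnL$, where $c>0$ is an absolute constant. For $\lambda\ge12nL$ it drops to at most $6Le^{-\lambda/(8L)}$. Thus, although every positive weight preserves the local minimizers before smoothing, Gaussian smoothing requires a weight proportional to the dimension in the worst case. The lower bound uses a deterministic convex objective on a polytope, both independent of the smoothing parameter, and a suitable starting point. Above the threshold we recover the $\mathcal{O}(n^2\epsilon^{-4})$ iteration bound, with $n$ replaced by $n+\log(L/\epsilon)$, on every closed convex set and with feasible evaluations only.
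\end{abstract}

\section{Introduction}
We consider nonsmooth stochastic optimization problems whose objective exists only on the feasible set. Let $X\subseteq\R^n$ be nonempty, closed and convex, with indicator function $\delta_X$ and Euclidean projection $\Pi$, and let $\xi$ be a random vector with values in $\Xi$. The problem reads
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ \phi(x)\coloneqq f(x)+\delta_X(x),\qquad f(x)\coloneqq\E_\xi[F(x,\xi)],
\end{equation}
where $F\colon X\times\Xi\to\R$ is accessible only through its values, and $f$ is $L$-Lipschitz and weakly convex on $X$.

This situation arises whenever $F$ is the output of a simulation or of a solver that has no meaning for infeasible inputs. For instance, Pougkakiotis and Kalogerias \cite{PK} tune the penalty parameter of an alternating direction method of multipliers, which has to be positive. Their method, Z-ProxSG, is based on Gaussian smoothing \cite{NS}. It finds an $\epsilon$-stationary point of the Moreau envelope of a smoothed problem in $\mathcal{O}(n^2\epsilon^{-4})$ iterations, for any fixed smoothing parameter $\mu>0$. They also show that stationary points of the smoothed problem are $\mathcal{O}(\sqrt\mu)$-stationary for the Moreau envelope of the original one. However, the method evaluates $F$ at $x+\mu U$ with $U$ Gaussian, and accordingly the assumptions of \cite{PK} are imposed on the whole space. The double smoothing scheme of \cite{KR} also leaves the feasible set, and the recent constrained zeroth-order results of \cite{BK} concern functions defined on $\R^n$.

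There are two established ways to keep the queries feasible. The first relies on a known ball inside $X$. One either shrinks $X$ and uses bounded perturbations \cite{ADX,FKM}, or extends the objective by means of a gauge function \cite{FHLM}. The admissible smoothing radius, or the Lipschitz constant of the extension, then depends on the shape of $X$. The second way needs only the projection, which Z-ProxSG uses anyway. It replaces $F$ by
\begin{equation}\label{eq:ext}
\tilde F(y,\xi)\coloneqq F(\Pi y,\xi)+\lambda\dist(y,X),\qquad y\in\R^n,\quad\lambda\ge0 .
\end{equation}
For $\lambda=0$ this is plain clipping of the query. For $\lambda>0$ it is the projective penalty of Norkin \cite{Norkin} and of Galvan, Sciandrone and Lucidi \cite{GSL}, and a version with the squared distance is common in evolution strategies \cite{Hansen}. Its appeal is that the weight apparently needs no tuning: the local minimizers are preserved for every $\lambda>0$. It has been combined with smoothing and finite differences in \cite{NPK}. Nevertheless, \eqref{eq:ext} does not preserve weak convexity, so the results of \cite{PK} do not apply to it. We are not aware of any earlier result that determines for which weights its Gaussian smoothing can be trusted.

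In this paper we answer this question up to absolute constants. We first show that plain clipping fails on \emph{every} closed convex set that is not affine and has dimension at least two, including balls, boxes and half-planes, and that it works on all other sets (Theorem \ref{thm:clip}). Hence the global weak convexity assumption of \cite{PK} cannot simply be restricted to the feasible set. We then determine the worst-case stationarity error that remains when first the number of iterations tends to infinity and then $\mu\downarrow0$. For large $n$, Theorems \ref{thm:upper} and \ref{thm:lower} show that this error is
\begin{equation}\label{eq:summary}
\begin{cases}
\Theta(L), & 0\le\lambda\le\sqrt n\,L,\\
\Theta(\sqrt n\,L^2/\lambda), & \sqrt n\,L\le\lambda\le cnL,\\
\text{at most }6Le^{-\lambda/(8L)}, & \lambda\ge12nL,
\end{cases}
\end{equation}
where $c>0$ is an absolute constant. A constant-factor change of the weight therefore takes the error from order $L/\sqrt n$ to an exponentially small quantity. Above this threshold we recover the iteration bound of \cite{PK}, up to a logarithm added to $n$, with feasible queries and with parameters that do not depend on the shape of $X$ (Corollary \ref{cor:rate}).

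Our lower bounds concern the extension \eqref{eq:ext}, and not arbitrary algorithms. They hold in the regime covered by the analysis of \cite{PK} in which $\mu$ is fixed and the step-sizes tend to zero. We make no negative claim about step-sizes that remain large compared with $\mu$.

\paragraph{Notation} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\Pi_C$ for the projection onto a closed convex set $C$, and $a_\pm=\max\{\pm a,0\}$. The vector $U$ is standard Gaussian in $\R^n$. The symbols $Z$, $S$ and $S'$ denote a standard Gaussian vector and two standard Gaussian scalars, all independent. A point $x\in C$ is stationary for a smooth function $g$ on $C$ if $\ip{\nabla g(x)}{z-x}\ge0$ for all $z\in C$.

\paragraph{Structure of the article} Section \ref{sec:prelim} collects the assumptions and the basic tools. Section \ref{sec:method} states the method and proves the upper bounds. Section \ref{sec:lower} contains the counterexamples, and Section \ref{sec:concl} concludes. Two lemmas are proved in the Appendix.

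\section{Preliminaries}\label{sec:prelim}
We first restrict the assumptions of \cite{PK} to the feasible set and recall the stationarity measure. We then smooth the extension \eqref{eq:ext} and give three estimators of the resulting gradient.

\subsection{Weakly convex functions on a convex set}
\begin{assumption}\label{ass}
There are $\rho,L>0$ for which the following hold.
\begin{itemize}
\item[\textnormal{(\textbf{C1})}] $F(x,\cdot)$ is Borel and integrable for each $x\in X$, and $f$ is bounded below on $X$.
\item[\textnormal{(\textbf{C2})}] The function $f+\frac\rho2\|\cdot\|^2$ is convex on $X$.
\item[\textnormal{(\textbf{C3})}] Almost surely, $F(\cdot,\xi)$ is $C(\xi)$-Lipschitz on $X$, where $\E[C(\xi)^2]\le L^2$.
\end{itemize}
\end{assumption}

Following \cite{DD,PK}, we measure stationarity through the Moreau envelope
\[
\phi^{1/(2\rho)}(x)\coloneqq\min_{z\in X}\left\{f(z)+\rho\|z-x\|^2\right\}.
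\]
The minimizer $\hat x$ is unique and continuous in $x$, and (see \cite[Section 2.2]{DD})
\[
\Gamma(x)\coloneqq\big\|\nabla\phi^{1/(2\rho)}(x)\big\|=2\rho\|x-\hat x\| .
\]
The minimized function is $\rho$-strongly convex and $f$ is $L$-Lipschitz, so for $x\in X$ we have
\begin{equation}\label{eq:prox}
f(\hat x)-f(x)\le-\tfrac32\rho\|\hat x-x\|^2,\qquad\|\hat x-x\|\le L/\rho .
\end{equation}

\subsection{Gaussian smoothing of the extension}
The projection onto a closed convex set is the 1-Lipschitz gradient of a convex function. Its Jacobian $J$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. If nonempty closed convex sets converge in the Painlev\'e--Kuratowski sense to a nonempty set, then their projections converge pointwise \cite[Proposition 4.9]{RW}. We put $\nu(y)=(y-\Pi y)/\dist(y,X)$ for $y\notin X$, and $\nu(y)=0$ for $y\in X$. This is the gradient of $\dist(\cdot,X)$ almost everywhere. We shall repeatedly use Gaussian integration by parts, $\E[\nabla\varphi(U)]=\E[\varphi(U)U]$, which holds for locally Lipschitz $\varphi$ with polynomially bounded gradient.

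Let $\tilde f=f\circ\Pi+\lambda\dist(\cdot,X)$ and $\tilde f_\mu(x)=\E[\tilde f(x+\mu U)]$. The function $\tilde f_\mu$ is infinitely differentiable, with
\begin{equation}\label{eq:grad}
\nabla\tilde f_\mu(x)=\mu^{-1}\E\big[\tilde f(x+\mu U)U\big]=\E\big[\nabla\tilde f(x+\mu U)\big].
\end{equation}
For $x\in X$ let $y^\pm=x\pm\mu U$. Let $\beta$ be a Bernoulli variable with mean $1/n$, and let $U,\xi,\beta$ be independent. Define
\begin{align*}
G^{\rm a}&=\mu^{-1}\big(\tilde F(y^+,\xi)-\tilde F(x,\xi)\big)U,\\
G^{\rm b}&=\mu^{-1}\big(F(\Pi y^+,\xi)-F(x,\xi)\big)U+\lambda\nu(y^+),\\
G^{\rm c}&=n\beta\,(2\mu)^{-1}\big(F(\Pi y^+,\xi)-F(\Pi y^-,\xi)\big)U+\lambda\nu(y^+).
\end{align*}
The first is the estimator of \cite{PK} applied to $\tilde F$. The second differentiates the known penalty exactly. The third uses central differences, as in \cite{Shamir}, and calls $F$ only when $\beta=1$.

\begin{lemma}\label{lem:est}
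Let Assumption \ref{ass} hold. Each of the three estimators has mean $\nabla\tilde f_\mu(x)$ and second moment at most $\sigma^2$, where $\sigma=2n(L+\lambda)$ for $G^{\rm a}$, and $\sigma=2nL+\lambda$ for $G^{\rm b}$ and $G^{\rm c}$.
\end{lemma}
\begin{proof}
The means follow from \eqref{eq:grad} and the symmetry of $U$. The bounds for $G^{\rm a}$ and $G^{\rm b}$ follow from (\textbf{C3}), Minkowski's inequality and $\E\|U\|^4\le3n^2$. For $G^{\rm c}$, fix $\xi$ and let $h(U)$ be the central difference quotient, which is odd and $C(\xi)$-Lipschitz. The Gaussian Poincar\'e inequality, applied to $h$ and then to $h^2$, gives $\E h^2\le C(\xi)^2$ and $\E h^4\le5C(\xi)^4$. Hence $\E[h^2\|U\|^2]\le4nC(\xi)^2$. It remains to note that $\E(n\beta)^2=n$.
\end{proof}

\section{A zeroth-order method with projected queries}\label{sec:method}
We apply the projected stochastic gradient method to the surrogate problem
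\begin{equation}\label{Pmu}\tag{$\textnormal{P}_{\mu,\lambda}$}
\min_{x\in X}\ \tilde f_\mu(x).
\end{equation}
With the estimator $G^{\rm a}$, Algorithm \ref{alg} is exactly Z-ProxSG applied to $\tilde F$ and $\delta_X$. Unless we say otherwise, our results hold for all three estimators.

\renewcommand{\thealgorithm}{PQ-ZSG}
\begin{algorithm}[!ht]
\caption{Zeroth-Order Stochastic Gradient with Projected Queries}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0\in X$, step-sizes $\alpha_t>0$, $\mu>0$, $\lambda\ge0$, $T\ge0$, and $G\in\{G^{\rm a},G^{\rm b},G^{\rm c}\}$.
\For{$t=0,1,\ldots,T$}
\State Compute $G_t$, the estimator $G$ at $x_t$, with fresh randomness.
\State Set $x_{t+1}=\Pi(x_t-\alpha_tG_t)$.
\EndFor
\State \Return $x_{t^*}$, where $t^*\in\{0,\ldots,T\}$ is drawn with probabilities proportional to $\alpha_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
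Define
\[
\err(\lambda)\coloneqq\begin{cases}
L\min\left\{1,\dfrac{3\sqrt n\,L}{2\lambda}\right\}, & 0\le\lambda<12nL,\\[2mm]
3Le^{-\lambda/(8L)}, & \lambda\ge12nL,
\end{cases}
\]
with $\err(0)=L$. The following lemma takes the place of weak convexity of the surrogate. Projecting the queries distorts the gradient. We show that the distortion in a feasible direction is controlled by the component of the unit normal $\nu$ in that direction, which is the quantity through which the penalty acts.

\begin{lemma}\label{lem:key}
Let Assumption \ref{ass} hold, and let $0<\mu\le L/(\rho\sqrt n)$. For all $x,z\in X$,
\begin{equation}\label{eq:key}
\ip{\nabla\tilde f_\mu(x)}{z-x}\le f(z)-f(x)+\frac\rho2\|z-x\|^2+\err(\lambda)\|z-x\|+3(L+\lambda)\mu\sqrt n .
\end{equation}
\end{lemma}
\begin{proof}
Let $v=z-x$. We may assume that $v\neq0$.

\emph{Reduction to smooth $f$.} Let $P$ be the projection onto the affine hull of $X$. Let $\zeta$ have a smooth density on this hull, with compact support in the relative interior of $X$. For $\theta\in(0,1)$, the function $y\mapsto\E f((1-\theta)Py+\theta\zeta)$ is defined and smooth on a neighbourhood of $X$. Its gradient has norm at most $L$, and its Hessian is bounded and at least $-\rho I$. At $y\in X$ it differs from $f(y)$ by at most $\theta L\,\E\|y-\zeta\|$. By the first formula in \eqref{eq:grad}, inequality \eqref{eq:key} passes to the limit $\theta\downarrow0$. We may therefore assume that $f$ itself has these smoothness properties.

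\emph{Decomposition.} Write $y=x+\mu U$, $p=\Pi y$ and $\nu=\nu(y)$, and define
\[
V(y)=\nabla f(\Pi y),\qquad q(y)=-\ip{y-\Pi y}{v},\qquad A=\E|\ip{\nu}{v}| .
\]
Both $\|p-x\|$ and $\|y-p\|$ are at most $\mu\|U\|$. With $J$ the Jacobian of $\Pi$ at $y$, we have
\begin{equation}\label{eq:q}
\nabla q=-(I-J)v,\qquad|q|\le\mu\|U\|\,|\ip{\nu}{v}| .
\end{equation}
Since $\nabla\tilde f=JV+\lambda\nu$ almost everywhere,
\[
\ip{\nabla\tilde f_\mu(x)}{v}=\E\ip{V}{v}+D+\lambda\,\E\ip{\nu}{v},\qquad D\coloneqq\E\ip{V}{\nabla q}.
\]
Split $v=(z-p)+(p-x)$. Weak convexity and $\|z-p\|\le\|z-y\|$ give
\begin{equation}\label{eq:pointwise}
\ip{V}{v}\le f(z)-f(x)+\frac\rho2\|v-\mu U\|^2+2L\mu\|U\| .
\end{equation}
As $\rho n\mu^2\le L\mu\sqrt n$, it follows that $\E\ip{V}{v}\le f(z)-f(x)+\frac\rho2\|v\|^2+3L\mu\sqrt n$. Next, $\ip{\nu}{z-p}\le0$ implies $\ip{\nu}{v}_+\le\mu\|U\|$, so that $\E\ip{\nu}{v}\le-A+2\mu\sqrt n$. It remains to prove that
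\begin{equation}\label{eq:goal}
D\le\lambda A+\err(\lambda)\|v\|+\lambda\mu\sqrt n .
\end{equation}

\emph{The case $\lambda<12nL$.} Clearly $D\le L\,\E\|\nabla q\|\le L\|v\|$. For the other bound, let $e=v/\|v\|$ and $s=\ip{U}{e}$. Since $(I-J)^2\preceq I-J$, we have $\|\nabla q\|^2\le-\|v\|\,\partial_eq$. Consider the weight
\[
\omega(U)=(1+s^2)^{-1/2}\,(n+\|U\|^2)^{-1/2}.
\]
It satisfies $|s\omega-\partial_e\omega|\le3|s|\omega\le3/\|U\|$, and $\E[1/\omega]\le2\sqrt n$ by the Cauchy--Schwarz inequality. Integration by parts and \eqref{eq:q} yield
\[
\E\big[\omega\|\nabla q\|^2\big]\le-\frac{\|v\|}{\mu}\,\E\big[q\,(s\omega-\partial_e\omega)\big]\le3\|v\|A .
\]
Hence, for $\lambda>0$,
\[
D\le L\,\E\|\nabla q\|\le L\sqrt{6\sqrt n\,\|v\|A}\le\lambda A+\frac{3\sqrt n\,L^2}{2\lambda}\|v\| .
\]

\emph{The case $\lambda\ge12nL$.} We have $q\ge-\ip{y-p}{p-x}\ge-\frac14\|y-x\|^2$. Thus $\bar q(y)\coloneqq q(y)+\frac14\|y-x\|^2$ is nonnegative. Moreover, $V$ is Lipschitz, and
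\[
\dv V=\operatorname{tr}\big(\nabla^2f(p)J\big)\ge-\rho n\ge-L\sqrt n/\mu .
\]
We integrate by parts and use these two inequalities:
\[
\E\ip{V}{\nabla\bar q}=\E\Big[\bar q\,\big(\mu^{-1}\ip{V}{U}-\dv V\big)\Big]\le\frac L\mu\,\E\big[\bar q\,(\|U\|+\sqrt n)\big].
\]
Put $Y=L\|U\|(\|U\|+\sqrt n)$. From \eqref{eq:q}, $\nabla q=\nabla\bar q-\frac\mu2U$ and $\E\|U\|^3=(n+1)\E\|U\|$, we obtain
\begin{align*}
D&\le\E\big[Y|\ip{\nu}{v}|\big]+\frac\mu4\,\E\big[Y\|U\|\big]+\frac12L\mu\sqrt n\\
&\le\lambda A+\|v\|\,\E(Y-\lambda)_++\frac{2n+3}4L\mu\sqrt n .
\end{align*}
The last term is at most $\lambda\mu\sqrt n$. Finally, we use $Y\le\frac L2(3\|U\|^2+n)$, the inequality $a_+\le6Le^{a/(6L)-1}$, and $\E e^{\|U\|^2/4}=2^{n/2}$. For $\lambda\ge12nL$ they give
\[
\E(Y-\lambda)_+\le3L\,e^{n/12}\,2^{n/2}\,e^{-\lambda/(6L)}\le3Le^{-\lambda/(8L)} .
\]
This proves \eqref{eq:goal}.
\end{proof}

With Lemma \ref{lem:key} in hand, the rate follows from the argument of Davis and Drusvyatskiy \cite{DD}.

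\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and let $0<\mu\le L/(\rho\sqrt n)$. Put
\[
B\coloneqq4\err(\lambda)^2+24\rho(L+\lambda)\mu\sqrt n .
\]
Every stationary point $x$ of \eqref{Pmu} satisfies $\Gamma(x)^2\le B$. Moreover, if $\Delta\ge f(x_0)-\inf_Xf$ and $\sigma$ is as in Lemma \ref{lem:est}, then Algorithm \ref{alg} satisfies
\[
\E\big[\Gamma(x_{t^*})^2\big]\le4\,\frac{\Delta+\rho\sigma^2\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}+B .
\]
\end{theorem}
\begin{proof}
Take $z=\hat x$ in \eqref{eq:key} and use \eqref{eq:prox}. For every $x\in X$ we get
\begin{equation}\label{eq:drift}
2\rho\ip{\nabla\tilde f_\mu(x)}{\hat x-x}\le-\tfrac12\Gamma(x)^2+\err(\lambda)\Gamma(x)+6\rho(L+\lambda)\mu\sqrt n\le\tfrac14\big(B-\Gamma(x)^2\big).
\end{equation}
The left-hand side is nonnegative at a stationary point, which proves the first claim. Since $\Pi$ is non-expansive,
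\begin{equation}\label{eq:step}
\begin{split}
\phi^{1/(2\rho)}(x_{t+1})&\le f(\hat x_t)+\rho\|x_t-\alpha_tG_t-\hat x_t\|^2\\
&=\phi^{1/(2\rho)}(x_t)+2\rho\alpha_t\ip{G_t}{\hat x_t-x_t}+\rho\alpha_t^2\|G_t\|^2 .
\end{split}
\end{equation}
We take expectations, apply Lemma \ref{lem:est} and \eqref{eq:drift}, and sum over $t$. The second claim follows because $\inf_Xf\le\phi^{1/(2\rho)}\le f$ on $X$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let Assumption \ref{ass} hold, let $0<\epsilon\le L$, and let $\Delta>0$ be as above. Use $G^{\rm b}$ or $G^{\rm c}$, with
\[
\lambda=12L\Big(n+\log\frac{12L}\epsilon\Big),\qquad\mu\le\frac{\epsilon^2}{96\rho(L+\lambda)\sqrt n},\qquad\alpha_t=\sqrt{\frac{\Delta}{\rho\sigma^2(T+1)}} .
\]
Then $\E[\Gamma(x_{t^*})^2]\le\epsilon^2$ as soon as
\[
T+1\ge256\,\rho\Delta\sigma^2\epsilon^{-4}=\mathcal{O}\Big(\big(n+\log(L/\epsilon)\big)^2\rho\Delta L^2\epsilon^{-4}\Big).
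\]
All evaluations of $F$ take place in $X$. With $G^{\rm c}$, their expected number is $2(T+1)/n$.
\end{corollary}
\begin{proof}
These choices give $\err(\lambda)\le\epsilon/4$ and $B\le\epsilon^2/2$. The remaining term in Theorem \ref{thm:upper} equals $8\sigma\sqrt{\rho\Delta/(T+1)}$, which is at most $\epsilon^2/2$.
\end{proof}

In particular, if $\log(L/\epsilon)=\mathcal{O}(n)$, then $\mathcal{O}(n\epsilon^{-4})$ feasible evaluations suffice in expectation. No interior point of $X$ has to be known, or to exist.

\section{Lower bounds}\label{sec:lower}
We now show that the term $\err(\lambda)$ reflects the true behaviour of the method. In both of our examples the problem looks like a cone near a non-stationary point, and the smoothed extension has a basin on this cone. By homogeneity the basin is present for every small $\mu$. The next lemma shows that it retains the iterates.

\begin{lemma}\label{lem:trap}
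Suppose that $0\in X$ and that the tangent cone $\K$ of $X$ at $0$ is polyhedral. Let $F=f$ be deterministic and $L$-Lipschitz on $X$, and let it agree near $0$ with a Lipschitz, positively homogeneous function $f_0\colon\K\to\R$. Put
\begin{equation}\label{eq:g}
g(x)=\E\big[f_0(\Pi_\K(x+U))+\lambda\dist(x+U,\K)\big].
\end{equation}
Let $O\subset\R^n$ be open with $\K\cap\overline O$ compact, and let $\bar x\in O$ satisfy $\mu\bar x\in X$ for all small $\mu>0$. Assume that
\begin{equation}\label{eq:barrier}
g(x)>g(\bar x)\qquad\text{for all }x\in\K\cap\partial O .
\end{equation}
Then, for every sufficiently small $\mu>0$, problem \eqref{Pmu} has a local minimizer in $\mu O$. Moreover, there is $C_\mu<\infty$, independent of $T$ and of the step-sizes, such that Algorithm \ref{alg} started at $x_0=\mu\bar x$ satisfies
\[
\Prob\big(x_t\in\mu O\text{ for all }t\le T\big)\ge1-C_\mu\sum_{t=0}^T\alpha_t^3 .
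\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:trap}.
\end{proof}

For step-sizes of order $1/\sqrt{T+1}$, as in \cite{PK} and in Corollary \ref{cor:rate}, the sum $\sum_t\alpha_t^3$ tends to zero as $T\to\infty$.

\subsection{Projected queries without a penalty}
Let $\lambda=0$. We call $X$ \emph{safe} if, for every $F$ satisfying Assumption \ref{ass}, every $x_0\in X$ and every $a>0$, Algorithm \ref{alg} with $\alpha_t=a/\sqrt{T+1}$ satisfies
\[
\lim_{\mu\downarrow0}\ \limsup_{T\to\infty}\ \E\big[\Gamma(x_{t^*})^2\big]=0 .
\]

\begin{theorem}\label{thm:clip}
A nonempty closed convex set is safe if and only if it is affine or has dimension at most one. On every other set the property fails for a deterministic convex objective.
\end{theorem}
\begin{proof}
Suppose that $X$ is affine, a segment or a ray. We use the smooth approximation and the notation from the proof of Lemma \ref{lem:key}. Let $\chi$ be the indicator of the event $Py\in X$. Then $Jv=\chi v$ almost surely. Also $\E\chi\ge1/3$ if $X$ is affine, or if $\mu$ is at most the length of $X$. For $\mu\le L/(\rho\sqrt n)$, inequality \eqref{eq:pointwise} gives
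\[
\ip{\nabla\tilde f_\mu(x)}{v}\le\E\chi\cdot\big(f(z)-f(x)+\rho\|v\|^2\big)+3L\mu\sqrt n ,
\]
and this passes to nonsmooth $f$ as before. For $z=\hat x$, \eqref{eq:prox} now yields
\[
2\rho\ip{\nabla\tilde f_\mu(x)}{\hat x-x}\le-\tfrac1{12}\Gamma(x)^2+6\rho L\mu\sqrt n .
\]
Summing \eqref{eq:step} gives $\limsup_T\E[\Gamma(x_{t^*})^2]\le72\rho L\mu\sqrt n$. Hence $X$ is safe.

Now let $X$ be non-affine, of dimension $m\ge2$. Take a relative interior point and a relative boundary point nearest to it, and move the latter to the origin. Then $X$ contains an $m$-dimensional ball with the origin on its boundary. In suitable orthonormal coordinates $(s,u,w)\in\R\times\R\times\R^{m-2}$ on the span of $X$, the tangent cone is therefore $\K=\{s\ge0\}$. Let
\[
f_0(s,u,w)=|u-s|+\|w\|-s/20,\qquad f=\max\{f_0,-1\}.
\]
The ray $\{s=u>0,\ w=0\}$ enters the ball, and $f<0$ on it. Thus the origin does not minimize the convex function $f$ over $X$, and $\Gamma(0)>0$.

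On $\K$, with $Z$ of dimension $m-2$, the function \eqref{eq:g} is
\[
g(s,u,w)=\E\big|u+S'-(s+S)_+\big|+\E\|w+Z\|-\tfrac1{20}\,\E(s+S)_+ .
\]
At the origin, $g(0)\le(2\pi)^{-1/2}+\pi^{-1/2}+\E\|Z\|<0.97+\E\|Z\|$. For $s=2$ we use $\E(2+S)_-<0.01$, together with the fact that an even convex function is smallest at zero:
\[
g(2,u,w)\ge\E|S'-S|-0.01+\E\|Z\|-\tfrac{2.01}{20}>1+\E\|Z\| .
\]
For $0\le s\le2$ we also have $g\ge|u|+\|w\|-3$. Hence \eqref{eq:barrier} holds for $\bar x=0$ and $O=\{s<2,\ |u|+\|w\|<4+\E\|Z\|\}$, with the coordinates orthogonal to the span of $X$ left free. By Lemma \ref{lem:trap}, with probability tending to one as $T\to\infty$, all iterates started at the origin stay within distance $\mathcal{O}(\mu)$ of it. Since $\Gamma$ is continuous and $\Gamma(0)>0$, the set $X$ is not safe.
\end{proof}

The tuning problem of \cite{PK} is posed on an interval, so its feasible set is safe. A box for two hyper-parameters is not.

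\subsection{Projected queries with a penalty}
To defeat a large penalty, we use a thin tube whose cross-section grows from one polytope to a larger one. The two polytopes will have almost the same Gaussian width, so that moving along the tube barely reduces the penalty. However, about half of the projected queries will move to distant vertices, which raises the smoothed objective. Such pairs exist because the expected maximum of exponentially many weakly correlated Gaussians changes little when their number is doubled. The use of many well-separated directions is inspired by Nazarov's example \cite{Nazarov} for the Gaussian perimeter.

Throughout this subsection, $k_0$, $c_i$ and $C_i$ are positive absolute constants, with $k_0$ sufficiently large. We take $k_0\le k\le n-3$, and $Z$ has dimension $n-3$.

\begin{lemma}\label{lem:code}
There are finite sets $\mathcal A_0\subset\mathcal A_1$ of unit vectors in $\R^{n-3}$, with pairwise inner products at most $1/2$, for which the following hold. Here $W_i=\conv(\mathcal A_i\cup\{0\})$, and $H_i$ is the support function of $W_i$.
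\begin{itemize}
\item[\textnormal{(i)}] $\E H_1(Z)\le\sqrt k$ and $\E[H_1(Z)-H_0(Z)]\le13/\sqrt k$.
\item[\textnormal{(ii)}] With probability at least $1/2$, the maximizer of $\ip{\cdot}{Z}$ over $\mathcal A_1$ lies outside $\mathcal A_0$.
\item[\textnormal{(iii)}] With probability at least $0.99$, $c_1\sqrt k\le H_0(Z)\le H_1(Z)\le2\sqrt k$.
\end{itemize}
\end{lemma}
\begin{proof}
We work in a $k$-dimensional subspace. A cap $\{\ip{a}{\cdot}>1/2\}$ covers at most a fraction $e^{-k/8}$ of its unit sphere. A maximal set of unit vectors with pairwise inner products at most $1/2$ therefore has at least $e^{k/8}\ge2^{2j}$ elements, where $j=\lfloor k/12\rfloor$. Keep $2^{2j}$ of them and halve this set $j$ times. Each time, discard a half that contains the maximizer of $\ip{\cdot}{Z}$ over the current set with probability at least $1/2$.

Along this process the expected support function is non-increasing and stays in $[0,\sqrt k]$. Hence some halving reduces it by at most $\sqrt k/j\le13/\sqrt k$. Let $\mathcal A_1$ and $\mathcal A_0$ be the sets before and after this halving. This proves (i) and (ii). The set $\mathcal A_0$ has at least $2^j$ points at mutual distances at least one, so Sudakov's inequality gives $\E H_0(Z)\ge2c_1\sqrt k$. Since $H_0$ and $H_1$ are 1-Lipschitz, (iii) follows from Gaussian concentration (see \cite{Vershynin} for both inequalities).
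\end{proof}

Set
\[
R=\frac1{100\sqrt k},\qquad\gamma=\frac R{1000},\qquad K=\frac{c_1k}{2000},
\]
and define the tube, in coordinates $(w,s)\in\R^{n-3}\times\R$, by
\[
Q=\conv\Big(\{(0,-K)\}\cup(RW_0\times\{0\})\cup(RW_1\times\{1\})\Big)+\{0\}\times[0,\infty).
\]
The long tip keeps the end of the tube away from the queries. Note that
\begin{equation}\label{eq:incl}
(RW_0\times[0,\infty))\cup(RW_1\times[1,\infty))\subset Q\subset RW_1\times[-K,\infty).
\end{equation}
For $\tau>0$ and $(w,s)\in\tau Q$, let $y=(w+Z,s+S)$ and $(p_w,p_s)=\Pi_{\tau Q}(y)$. Put
\[
\Psi(\tau,w,s)=\E\big[\dist(p_w,\tau RW_0)-\gamma p_s+\lambda\dist(y,\tau Q)\big]+\kappa\tau,\qquad\kappa\coloneqq\lambda R\,\E\frac{H_1(Z)}{\|Z\|}.
\]

\begin{lemma}\label{lem:tube}
There is an absolute constant $c_2>0$ such that the following holds if $0\le\lambda\le c_2\sqrt{nk}$. For all $\tau\in[\frac12,\frac32]$ and all $(w,s)\in\tau Q$ with $s\le4$,
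\[
\Psi(\tau,w,s)\ge\Psi(1,0,-4)-R .
\]
If in addition $s=4$, then $\Psi(\tau,w,s)>\Psi(1,0,-4)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:tube}.
\end{proof}

Lemma \ref{lem:tube} provides a barrier at one scale. To obtain a single problem that works for every small $\mu$, we take a cone over $Q$ and add a term whose smoothing holds the iterates at the right height of the cone.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $L,\rho>0$ and $0\le\lambda\le cnL$, and put $\epsilon_*=cL\min\{1,\sqrt nL/\lambda\}$. There exist a polytope $X\subset\R^n$ with nonempty interior, a deterministic convex $L$-Lipschitz function $f$ on $X$, and a vector $\bar x$, such that for every sufficiently small $\mu>0$:
\begin{itemize}
\item[\textnormal{(i)}] problem \eqref{Pmu} has a local minimizer $x$ with $\Gamma(x)\ge\epsilon_*$;
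\item[\textnormal{(ii)}] there is $C_\mu<\infty$ such that, for all $T$ and all step-sizes, Algorithm \ref{alg} started at $x_0=\mu\bar x\in X$ satisfies
\[
\Prob\Big(\min_{t\le T}\Gamma(x_t)\ge\epsilon_*\Big)\ge1-C_\mu\sum_{t=0}^T\alpha_t^3 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Multiplying $f$, $\lambda$ and $\rho$ by a common factor, and dividing the step-sizes by it, we may assume that $L=2$. Choose $k=\max\{k_0,\lceil\lambda^2/(c_2^2n)\rceil\}$, so that Lemma \ref{lem:tube} applies. If $c$ is small and $n_0$ is large, then $k\le n-3$ and $\gamma=10^{-5}/\sqrt k\ge\epsilon_*$.

\emph{The problem.} We use coordinates $(w,s,u,h)\in\R^{n-3}\times\R^3$. For a large $M$, let $Q_M=Q+[-1/M,1/M]^{n-2}$, let $\kappa_0=\Prob(|S'|>1)$, and define
\begin{gather*}
\K=\operatorname{cl}\big\{(w,s,u,h):\ h>0,\ (w,s)\in(h/M)Q_M\big\},\\
f_0(w,s,u,h)=\dist\Big(w,\frac hMRW_0\Big)-\gamma s+\Big(|u|-\frac hM\Big)_++(\kappa+\kappa_0)\frac hM .
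\end{gather*}
The set $\K$ is a polyhedral cone with nonempty interior. It contains the unit vector $e_s$ of the $s$-axis. The function $f_0$ is positively homogeneous and convex on $\K$, its first term being a partial minimum of a norm over a convex cone. For large $M$ it is 2-Lipschitz. Let $X=\K\cap[-3L/\rho,3L/\rho]^n$, and let $f$ be the restriction of $f_0$ to $X$.

If $x\in X$ and $\|x\|\le L/\rho$, then by \eqref{eq:prox} the point $\hat x$ lies in the interior of the cube. Hence $e_s$ is a feasible direction at $\hat x$, and optimality gives $-\gamma+2\rho\ip{\hat x-x}{e_s}\ge0$. Thus $\Gamma\ge\gamma\ge\epsilon_*$ on a neighbourhood of the origin in $X$. By Lemma \ref{lem:trap}, it now suffices to verify \eqref{eq:barrier}, for some large $M$, with
\[
\bar x=(0,-4,0,M),\qquad O=\big\{s<4,\ |u|<3,\ |h/M-1|<\tfrac12\big\}.
\]
Note that $\bar x\in\K\cap O$, and that $\K\cap\overline O$ is compact by \eqref{eq:incl}.

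\emph{The barrier.} Let $\Theta(\tau,u)=\E(|u+S'|-\tau)_++\kappa_0\tau$. This function is even and convex in $u$. The function $\Theta(\cdot,0)$ is strictly convex on $(0,\infty)$ and is minimized at $\tau=1$, where its value is less than $1/2$. Also $\Theta(\tau,\pm3)\ge3/2$ for $\tau\in[\frac12,\frac32]$. Consequently $\Theta\ge\Theta(1,0)$ on the rectangle $[\frac12,\frac32]\times[-3,3]$, and $\Theta\ge\Theta(1,0)+c_3$ on its boundary. We take $k_0$ large enough that $R<c_3$.

Suppose that, along a sequence $M\to\infty$, there are points $x_M=(w_M,s_M,u_M,h_M)$ in $\K\cap\partial O$ with $g(x_M)\le g(\bar x)$. After passing to a subsequence, $(w_M,s_M,u_M,h_M/M)$ converges to some $(w,s,u,\tau)$. The limit satisfies $(w,s)\in\tau Q$ and $s\le4$, and $(\tau,u)$ lies in the rectangle. Moreover, either $s=4$ or $(\tau,u)$ lies on the boundary of the rectangle.

The translated cones $\K-(0,0,0,h_M)$ converge to $\tau Q\times\R^2$, and so do their projections. Since $\|\Pi_\K(x_M+U)-x_M\|\le\|U\|$, dominated convergence gives
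\[
g(x_M)\to\Psi(\tau,w,s)+\Theta(\tau,u),\qquad\text{and likewise}\qquad g(\bar x)\to\Psi(1,0,-4)+\Theta(1,0).
\]
In either of the two cases, Lemma \ref{lem:tube} and $R<c_3$ show that the first limit is strictly larger than the second. This contradiction proves \eqref{eq:barrier} for all large $M$.
\end{proof}

\begin{remark}
For $\alpha_t=a/\sqrt{T+1}$, let first $T\to\infty$ and then $\mu\downarrow0$ in Theorems \ref{thm:upper} and \ref{thm:lower}. This gives \eqref{eq:summary} for $(\E[\Gamma(x_{t^*})^2])^{1/2}$, in the worst case over problems and starting points. The same bounds hold for the worst local minimizer of \eqref{Pmu}, so the obstruction belongs to the surrogate and not to a particular gradient estimator. The polytope in Theorem \ref{thm:lower} is very thin and is built from a number of points exponential in $k$. On specific sets a smaller positive weight may suffice.
\end{remark}

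\section{Conclusions}\label{sec:concl}
We have studied the Gaussian smoothing method of \cite{PK} when the objective is available only on the feasible set and is extended by projection with a distance penalty. For a fixed smoothing parameter and vanishing step-sizes, projection alone works only on affine sets and intervals. With a penalty, the worst-case error in high dimension decays only like $1/\lambda$ until the weight reaches the order $nL$, after which it is exponentially small. A weight of this order costs only a constant factor in the iteration bound of \cite{PK}, provided that the penalty is differentiated exactly. We leave open whether step-sizes much larger than $\mu$ can replace the penalty.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:trap}}\label{app:trap}
\begin{proof}
\emph{Rescaling.} Let $\Lambda=L+\lambda$, $X_\mu=X/\mu$ and $g_\mu(x)=\tilde f_\mu(\mu x)/\mu$. As $\mu\downarrow0$, the sets $X_\mu$ increase to a dense subset of $\K$. The functions $y\mapsto\tilde f(\mu y)/\mu$ vanish at the origin, are $\Lambda$-Lipschitz, and converge pointwise to $f_0\circ\Pi_\K+\lambda\dist(\cdot,\K)$. By \eqref{eq:grad}, both $g_\mu$ and $\nabla g_\mu$ are $\Lambda$-Lipschitz, and they converge locally uniformly to $g$ and $\nabla g$.

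A stationary point of $g$ on $\K$ is a critical point of the restriction of $g$ to the affine hull of one of the finitely many faces of $\K$. By Sard's theorem, the values of $g$ at these points form a null set. Choose a number $a$ outside this set with $g(\bar x)<a<\min_{\K\cap\partial O}g$. For all small $\mu$ we have $g_\mu(\bar x)<a$, and $g_\mu>a$ on $X_\mu\cap\partial O$. The minimum of $g_\mu$ over $X_\mu\cap\overline O$ is thus attained in $O$, which proves the first claim.

Any limit, as $\mu\downarrow0$, of stationary points of $g_\mu$ on $X_\mu$ is stationary for $g$ on $\K$. So, for small $\mu$, no stationary point of $g_\mu$ on $X_\mu$ that lies in $\overline O$ has the value $a$. Fix such a $\mu$. By compactness there is $b>a$ such that none of these points has a value in $[a,b]$, and such that $g_\mu>b$ on $X_\mu\cap\partial O$.

\emph{A Lyapunov function.} For $0<\eta<1/\Lambda$, let
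\[
\mathcal M(x)=\min_{z\in X_\mu}\Big\{g_\mu(z)+\frac1{2\eta}\|z-x\|^2\Big\},
\]
and let $z(x)$ be the minimizer, which is unique and continuous in $x$. On $X_\mu$ we have $g_\mu-\eta\Lambda^2/2\le\mathcal M\le g_\mu$ and $\|\nabla\mathcal M(x)\|=\|z(x)-x\|/\eta\le2\Lambda$. Furthermore,
\begin{equation}\label{eq:A1}
\ip{\nabla g_\mu(x)}{z(x)-x}\le g_\mu(z(x))-g_\mu(x)+\frac\Lambda2\|z(x)-x\|^2\le-\frac{\eta^{-1}-\Lambda}2\|z(x)-x\|^2 .
\end{equation}
Fix $\eta$ so small that $\mathcal M>b$ on $X_\mu\cap\partial O$. The set $\mathcal S=\{x\in X_\mu\cap\overline O:\mathcal M(x)\le b\}$ is then a compact subset of $O$, and $\mathcal M(\bar x)<a$. If $z(x)=x$, then $x$ is stationary and $\mathcal M(x)=g_\mu(x)$. Hence $\|z(x)-x\|$ is bounded away from zero on $\mathcal S\cap\{\mathcal M\ge a\}$.

\emph{The exit probability.} In the rest of the proof, $c'$ and $C'$ denote positive constants that may change from line to line. They do not depend on $T$ or on the step-sizes. The points $x_t'=x_t/\mu$ satisfy $x_{t+1}'=\Pi_{X_\mu}(x_t'-\alpha_tG_t/\mu)$. Writing $\E_t$ for the expectation given the past, we have $\E_tG_t=\nabla g_\mu(x_t')$. Also $\E_t\|G_t\|^3\le C'$, because $\|G_t\|\le(nL+\lambda)\|U_t\|^2+\lambda$.

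Let $r_t=(\mathcal M(x_t')-a)_+$ and $d_t=\mathcal M(x_{t+1}')-\mathcal M(x_t')$, so that $|d_t|\le C'\alpha_t\|G_t\|$. If $x_t'\in\mathcal S$ and $r_t>0$, the computation in \eqref{eq:step} and inequality \eqref{eq:A1} give $\E_td_t\le-c'\alpha_t+C'\alpha_t^2$. Taylor's formula gives
\[
r_{t+1}^3\le r_t^3+3r_t^2d_t+3r_td_t^2+|d_t|^3 .
\]
Whenever $x_t'\in\mathcal S$ we have $r_t\le b-a$, and therefore
\[
\E_tr_{t+1}^3\le r_t^3-c'\alpha_tr_t^2+C'\alpha_t^2r_t+C'\alpha_t^3\le r_t^3+C'\alpha_t^3 ,
\]
where the last step maximizes a concave quadratic in $r_t$. Stop the process at time $T$ or when it first leaves $\mathcal S$, whichever comes first. Since $r_0=0$, Markov's inequality bounds the probability of leaving with $\mathcal M>b$ by $C'\sum_t\alpha_t^3$. Any other exit requires a step of length at least $\dist(\mathcal S,\R^n\setminus O)>0$. By the third moment bound, this also has probability at most $C'\sum_t\alpha_t^3$.
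\end{proof}

\subsection{Proof of Lemma \ref{lem:tube}}\label{app:tube}
\begin{proof}
We estimate the terms of $\Psi$ separately. We call $(\tau,w,s)=(1,0,-4)$ the \emph{start}, and we write $y_s=s+S$.

\emph{The linear term.} The set $\tau Q$ recedes along the positive $s$-axis, so $p_s\ge y_s$. If $p_s>\tau$, then by \eqref{eq:incl} both directions of this axis are feasible at the projection, so $p_s=y_s$. Thus $y_s\le p_s\le\max\{y_s,\tau\}$. It follows that
\begin{equation}\label{eq:B1}
\E p_s\ge-4\ \text{ at the start},\qquad\E p_s\le5\ \text{ whenever }s\le4 .
\end{equation}

\emph{The objective at the start.} Consider the event on which $y_s\le-1$, the bounds of Lemma \ref{lem:code}(iii) hold, and $H_1(Z)-H_0(Z)\le1300/\sqrt k$. By Lemma \ref{lem:code}(i) and Markov's inequality, it has probability at least $0.95$. Let $p=(p_w,p_s)$ and $N=(N_w,N_s)=y-p$, so that $p$ maximizes $\ip{N}{\cdot}$ over $Q$. Since $\|N_w-Z\|\le R$, on this event we have
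\begin{equation}\label{eq:B2}
H_1(N_w)-H_0(N_w)\le\frac{1301}{\sqrt k}<\frac{H_0(N_w)}K,\qquad RH_1(N_w)<1 .
\end{equation}

Suppose that $p_s\ge0$. Then $N_s\le-1$, and comparison with the tip $(0,-K)$ gives $K\le-KN_s\le\ip{N}{p}\le RH_1(N_w)<1$, which is false. So $p_s<0$. Represent $p$ as in the definition of $Q$. The tip must have positive weight, and every point with positive weight maximizes $\ip{N}{\cdot}$. The maximum therefore equals $-KN_s$. Comparison with $RW_0\times\{0\}$ gives $-KN_s\ge RH_0(N_w)$. By \eqref{eq:B2}, the values of $\ip{N}{\cdot}$ on $RW_1\times\{1\}$ are at most
\[
RH_1(N_w)+N_s\le RH_1(N_w)-RH_0(N_w)/K<RH_0(N_w)\le-KN_s .
\]
These points consequently have zero weight, and $p_w\in RW_0$. Since $\dist(p_w,RW_0)\le R$ always, we obtain
\begin{equation}\label{eq:B3}
\E\dist(p_w,RW_0)\le0.05R\qquad\text{at the start.}
\end{equation}

\emph{The objective at $s=4$.} Let $W=\tau RW_1$. If $\Pi_W(z)$ is not a vertex, then $\Pi_W(z+\theta e)=\Pi_W(z)+\theta e$ for some unit vector $e$ and all small $|\theta|$. The divergence of $\Pi_W$ is thus at least one at almost every such $z$, and it is nonnegative almost everywhere. Integrating by parts, as in \cite{MW}, we find
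\[
\Prob\big(\Pi_W(Z)\text{ is not a vertex}\big)\le\E\dv\Pi_W(Z)=\E\ip{\Pi_W(Z)}{Z}\le\tau R\,\E H_1(Z)\le0.015 .
\]
The event $\Pi_W(Z)=0$ forces $H_1(Z)=0$, and so has probability at most $0.01$. The nonzero vertices have equal norms. Hence, if $\Pi_W(Z)=\tau Ra$ with $a\in\mathcal A_1$, then $a$ maximizes $\ip{\cdot}{Z}$ over $\mathcal A_1$. By Lemma \ref{lem:code}(ii), $\Pi_W(Z)\in\tau R(\mathcal A_1\setminus\mathcal A_0)$ with probability at least $0.475$.

The laws of $Z$ and $w+Z$ are within $\|w\|/2\le0.01$ in total variation. Moreover, $y_s\ge3/2\ge\tau$ with probability at least $0.99$, and in that case $p_w=\Pi_W(w+Z)$ by \eqref{eq:incl}. Thus $p_w\in\tau R(\mathcal A_1\setminus\mathcal A_0)$ with probability at least $0.4$. Each $a\in\mathcal A_1\setminus\mathcal A_0$ satisfies $\ip{a}{\cdot}\le1/2$ on $W_0$, so $\dist(a,W_0)\ge1/2$. We conclude that
\begin{equation}\label{eq:B4}
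\E\dist(p_w,\tau RW_0)\ge0.2\,\tau R\ge0.1R\qquad\text{if }s=4 .
\end{equation}

\emph{The penalty.} Since $p_w\in\tau RW_1$,
\[
\dist(y,\tau Q)\ge\frac{\ip{Z}{w+Z-p_w}}{\|Z\|}\ge\|Z\|+\frac{\ip{Z}{w}-\tau RH_1(Z)}{\|Z\|}.
\]
By symmetry and the definition of $\kappa$,
\begin{equation}\label{eq:B5}
\lambda\,\E\dist(y,\tau Q)+\kappa\tau\ge\lambda\,\E\|Z\|\qquad\text{for all }(w,s)\in\tau Q .
\end{equation}

For an upper bound at the start, let $a\in W_0$ attain $H_0(Z)$. Put $s'=\max\{y_s,-K\}$ and $\theta=1-s'_-/K\in[0,1]$. The point $(\theta Ra,s')$ belongs to $Q$, so
\[
\dist(y,Q)^2\le\|Z\|^2-2\theta RH_0(Z)+R^2+(y_s+K)_-^2 .
\]
By concavity of the square root, and since $1-\theta\le(y_s)_-/K$,
\[
\dist(y,Q)+\frac{RH_1(Z)}{\|Z\|}-\|Z\|\le\frac{R\big(H_1(Z)-H_0(Z)\big)+RH_0(Z)(y_s)_-/K+\frac12R^2+\frac12(y_s+K)_-^2}{\|Z\|}.
\]
The direction of $Z$, its norm, and $y_s$ are independent. Hence $\E[H_i(Z)/\|Z\|]=\E H_i(Z)/\E\|Z\|$. We also have
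\[
\frac1{\E\|Z\|}\le\E\frac1{\|Z\|}\le\frac1{\sqrt{n-5}}\le\frac2{\sqrt n},\qquad\E(y_s)_-\le5,\qquad\E(y_s+K)_-^2\le R^2,
\]
where the last bound holds because $K$ is proportional to $k\ge k_0$. By Lemma \ref{lem:code}(i), the expectation of the right-hand side above is at most
\[
\frac2{\sqrt n}\Big(\frac{13R}{\sqrt k}+\frac{5R\sqrt k}K+R^2\Big)\le\frac{C_1R}{\sqrt{nk}} .
\]
With $c_2=1/(100C_1)$ and $\lambda\le c_2\sqrt{nk}$, this gives
\begin{equation}\label{eq:B6}
\lambda\,\E\dist(y,Q)+\kappa\le\lambda\,\E\|Z\|+0.01R\qquad\text{at the start.}
\end{equation}

\emph{Conclusion.} Recall that $\gamma=R/1000$. By \eqref{eq:B1}, \eqref{eq:B3} and \eqref{eq:B6},
\[
\Psi(1,0,-4)\le\lambda\,\E\|Z\|+0.064R .
\]
By \eqref{eq:B1} and \eqref{eq:B5}, $\Psi(\tau,w,s)\ge\lambda\,\E\|Z\|-0.005R$ whenever $s\le4$. If $s=4$, then \eqref{eq:B4} improves this to $\lambda\,\E\|Z\|+0.095R$. Both claims follow.
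\end{proof}

\end{document}
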